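# A Sharp Entrywise Rank–Precision Law for Binary Controllers with a Fixed Number of Scalars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary controller replaces a low-rank adapter by a product of two sign matrices and one full-precision scalar, and compensates with extra rank. We ask how much precision this rank buys when it may be split among $m$ scalars. Consider rank-$r$ adapters whose factors have rows of norm at most one, and a total binary rank $R=\lambda r\ge 2r$. We prove that the optimal entrywise error, in the worst case over all widths, is $(\log\lambda)^{m-1}/\lambda^{m}$ up to constants depending only on $m$. For $r\ge16m^2$, this rate does not improve even if each of the $m$ branches has its own real gain on every input and output channel. The hard adapters have width exponential in $r$. We therefore also study adapters with independent uniform factor entries and width at least a constant times $R^3$. For large $\lambda$, the same rate governs their relative Frobenius error at fixed $r$, and a lower bound within a factor $\sqrt\lambda$ of it holds uniformly in $r$.

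**Keywords:** Low-Rank Adaptation · Binary Control · Diophantine Approximation

## 1 Introduction

Low-rank adaptation (LoRA) [9] tunes a frozen network through a pair of thin real matrices in each block. Zhang, Cheng and Li [20] treat these matrices as control variables and propose a binary controller (BiC), which consists of signs and a trainable layer-wise scalar. They prove that binary controls lose no expressive power in continuous time. In their experiments, a binary controller of rank 32 outperforms a floating-point adapter of rank one at matched cost, and they conclude that rank matters more than precision.

This comparison suggests that precision can be converted into rank, but their theorem obtains precision from arbitrarily fast switching in depth. Inside one block, the only real parameter of the binary matrix is its scalar. Since a scalar costs almost nothing to store, one may also split the rank among several branches, each with its own scalar. This leads to our question: *how accurately can binary rank $R$ and $m$ scalars reproduce a real adapter of rank $r$?*

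We normalize the adapter's factors to have rows of norm at most one. For fixed $m$ and $R\ge 2r$, the worst-case entrywise error over all widths is then of order

$$\rho_m(\lambda):=\frac{(\log\lambda)^{m-1}}{\lambda^{m}},\qquad \lambda:=R/r .$$

Thus every scalar buys about $\log_2\lambda$ bits of precision, and every scalar after the first gives back about $\log_2\log\lambda$ of them. This loss is unavoidable.

Our contributions are as follows. (1) We prove this law, with constants independent of $r$ and $R$ (Theorem 1). (2) We show that channel-wise gains do not improve it when $r\ge16m^2$ (Theorem 2). (3) We prove Frobenius bounds for random adapters of polynomial width, which are sharp for fixed $r$ and $m$ (Theorem 3). The construction also gives a finite-depth, low-rank counterpart of the approximation theorem of [20] (Corollary 2).

## 2 Related Works

**Binary Adapters and Factorizations:** Combining several scaled binary tensors is common in network quantization [10]. Signed cut decompositions [15] attach a scalar to every rank-one sign matrix, and double binary factorization [4] adds channel-wise scales. Both are evaluated mainly by experiment. The closest theory for adapters is that of Fujisawa et al. [8], who bound the reconstruction error when the LoRA factors are already close to sign matrices. Soltanalian [18] proves first-order rates for trading depth against precision. We know of no earlier work that determines how the error depends on the number of scalars.

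**Binary Embeddings:** For $m=1$, our problem asks for two binary codes whose Hamming distance estimates inner products. Neyshabur et al. [11] showed the benefit of using two different codes. The guarantees of random hyperplane constructions [6, 12] require length at least of order $r/\varepsilon^2$ for error $\varepsilon$ on the $r$-dimensional ball or sphere. With an unrestricted decoder, $\Theta(r\log(1/\varepsilon))$ bits per vector are necessary and sufficient [2]. A decoder that linearly combines $m$ Hamming distances needs a different length, which Corollary 1 determines.

**Tools:** Our construction starts from truncated multiplication [17]. It also uses Krivine's derivation of Grothendieck's inequality from a Kashin decomposition (see [14]). Our lower bound uses a form of the double large sieve [3], the rank of entrywise polynomials as in [1], and a balanced factorization as in [16]. Finding homogeneous rectangles with cuttings is familiar from semi-algebraic Ramsey theory [7].

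## 3 An Approximation Framework for Binary Controllers

### 3.1 Controllers with $m$ Scalars

A block of width $h$ perturbs its tokens $x$ by $xA$, where $A\in\mathbb R^{h\times h}$. Let $\mathcal A_r$ be the set of matrices $A=XY^{\top}$, of any width, such that the rows of $X,Y\in\mathbb R^{h\times r}$ have Euclidean norm at most one. Let $\mathcal B_m(R)$ be the set of matrices

$$B=\sum_{j=1}^m c_jU_jV_j,\qquad U_j\in\{\pm1\}^{h\times R_j},\quad V_j\in\{\pm1\}^{R_j\times h},\quad \sum_jR_j\le R, \tag{1}$$

with $c_j\in\mathbb R$ and $R_j\geq 0$. The case $m=1$ is the linear part of a low-rank BiC. We study

$$\mathrm{Err}_m(r,R):=\sup_{A\in\mathcal A_r}\ \inf_{B\in\mathcal B_m(R)}\|A-B\|_{\max}.$$

The norm $\|A-B\|_{\max}$ is the largest absolute entry of $A-B$. It equals the uniform error of the block's output coordinates over tokens in the unit $\ell_1$ ball.

BiC is followed by a normalization layer. To allow for fixed channel gains, such as those of BatchNorm at inference, we also consider

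$$B=\sum_{j=1}^m \operatorname{diag}(\alpha_j)\,U_jV_j\operatorname{diag}(\beta_j),\qquad \alpha_j,\beta_j\in\mathbb R^h. \tag{2}$$

We write $\mathrm{Err}^{\rm ch}_m(r,R)$ for the corresponding error. Throughout, $C$ denotes absolute constants and $C_m$ denotes constants depending only on $m$.

### 3.2 Limits of Counting Arguments

The entries of (1) take at most $(R+1)^m$ values, so the error is at least of order $(R+1)^{-m}$. This misses the true answer by a factor of order $r^m(\log\lambda)^{m-1}$, and it says nothing about (2). Counting the stored signs gives only a bound that is exponentially small in $\lambda$. A sharp bound has to use the fact that each $U_jV_j$ is both integral and of low rank.

### 3.3 The Rank–Precision Law

**TL;DR:** The number of scalars sets the exponent of the error, and the ratio $R/r$ sets its base.

**Theorem 1 (Rank–Precision Law).** *For all $m,r\ge1$ and $R=\lambda r\ge2r$,*

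$$C^{-m}\rho_m(\lambda)\ \le\ \mathrm{Err}_m(r,R)\ \le\ (Cm^2)^m\rho_m(\lambda).$$

**Theorem 2 (Channel Gains).** *If $r\ge16m^2$ and $R=\lambda r\ge2r$, then*

$$C_m^{-1}\rho_m(\lambda)\ \le\ \mathrm{Err}^{\rm ch}_m(r,R)\ \le\ C_m\rho_m(\lambda).$$

Some condition on $r$ is needed, because (2) represents every matrix of rank at most $m$ exactly once $R\ge m$. Both lower bounds use an explicit adapter whose width is exponential in $r$. The next theorem needs only polynomial width.

**Theorem 3 (Random Adapters).** *There is an absolute constant $\lambda_0$ with the following property. Let $R=\lambda r$ with $\lambda\ge\lambda_0$, and let $h\ge CR^3$. Let $A=XY^\top/r$, where $X,Y\in\mathbb R^{h\times r}$ have independent entries uniform on $[-1,1]$. With probability at least $1-e^{-R}$, for every $m\ge1$,*

$$C^{-m}\rho_m(\lambda)\max\Big\{\frac1{\sqrt r},\frac{\log\lambda}{\sqrt\lambda}\Big\}\ \le\ \inf_{B\in\mathcal B_m(R)}\frac{\|A-B\|_F}{\|A\|_F}\ \le\ (Cm^2)^m\rho_m(\lambda).$$

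**Corollary 1.** *The following hold as $\varepsilon\to0$, uniformly in $r$.*

*(a) For fixed $m$, the least $R$ with $\mathrm{Err}_m(r,R)\le\varepsilon$ is $\Theta_m\big(r\,\varepsilon^{-1/m}\log^{1-1/m}(1/\varepsilon)\big)$.*

*(b) If $R=\lceil r\log^3(1/\varepsilon)\rceil$, the least $m$ with $\mathrm{Err}_m(r,R)\le\varepsilon$ is $\Theta\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$.*

Part (a) follows by inverting $\rho_m$. For (b), put $b=\log(1/\varepsilon)$. Theorem 1 bounds the error below by $(Cb^3)^{-m}$, and above by $b^{-m/2}$ when $m\le b$ and $b$ is large.

## 4 Binary Controller Design

### 4.1 A Multiplier with $m$ Scalars

Call $f(s)g(t)$ a *ternary product* if $f$ and $g$ take values in $\{0,\pm1\}$.

**Lemma 1.** *For integers $m,L\ge1$, there are fixed scalars $c_1,\dots,c_m$ and random functions $Z_1,\dots,Z_m$ on $[-1,1]^2$ with the following properties. Each $Z_j$ is a sum of ternary products, and there are at most $(m+1)^22^L$ products in total. The error $\sum_jc_jZ_j(s,t)-st$ has mean zero, and its absolute value never exceeds $(2m+1)(2L)^{m-1}2^{-mL}$.*

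The key intuition is long multiplication. Column $k$ of the calculation contains $k-1$ products of digits, and each scalar serves a range of about $L$ columns. The first range begins with short columns. Later ranges begin with columns of height at least about $L$, which costs one logarithm each. Truncating the calculation would cost a further logarithm, and we avoid this with small lookup tables.

### 4.2 From Numbers to Matrices

A Kashin decomposition writes an inner product in $\mathbb R^r$ as an average of $3r$ products of bounded numbers. Applying Lemma 1 to each product gives the following controller.

**Proposition 1.** *Let $\lambda\ge24(m+1)^2$ and $A\in\mathcal A_r$. There is a random $B\in\mathcal B_m(R)$ such that each entry of $B-A$ is an average of $3r$ independent centred variables, each bounded by $\bar\rho:=(Cm^2)^m\rho_m(\lambda)$.*

### 4.3 Performance in Finite Depth

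Consider the controlled system

$$x_{n+1}=x_n+\tfrac1N\big(f_n(x_n)+\tfrac1h\,x_nA_n\big),\qquad 0\le n<N,$$

with $x_n\in\mathbb R^{d\times h}$ and $A_n\in\mathcal A_r$. Assume that each frozen block $f_n$ is $\Lambda$-Lipschitz in $\|\cdot\|_{\max}$ and satisfies $\|f_n(0)\|_{\max}\le\Lambda$.

**Corollary 2.** *If $\lambda\ge24(m+1)^2$, there are $B_n\in\mathcal B_m(R)$ whose trajectory $\tilde x_n$, started at $\tilde x_0=x_0$, satisfies*

$$\sup_{\|x_0\|_{\max}\le1}\|\tilde x_N-x_N\|_{\max}\le C_{m,\Lambda}\,\rho_m(\lambda)\sqrt{\frac{\log(2h)}{rN}} .$$

The proofs for this section are in Appendix A.

## 5 Limits of Binary Controllers

All our lower bounds follow from one statement about the kernel $W(u,v)=\langle u,v\rangle/r$ on $[-1,1]^r\times[-1,1]^r$. A *binary kernel* is a function

$$B=\sum_{j\le m}c_jZ_j,\qquad Z_j(u,v)=\langle F_j(u),G_j(v)\rangle,$$

where $F_j,G_j$ are measurable maps into $\{\pm1\}^{R_j}$ and $\sum_jR_j\le R$.

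**Proposition 2.** *There are absolute constants $\lambda_0\in\mathbb N$ and $C_1\geq1$ with the following property. Let $\lambda=R/r\ge\lambda_0$, and let $S,T\subset[-1,1]^r$ have volume at least $\lambda^{-r/4}$. Let $B$ be a binary kernel on $S\times T$ with $\max_j|c_j|\ge1/(16R)$. Then, under the uniform probability measure on $S\times T$,*

$$\|W-B\|_\infty\ge C_1^{-m}\rho_m(\lambda),\qquad \|W-B\|_2\ge C_1^{-m}\rho_m(\lambda)\max\Big\{\frac1r,\frac{\log\lambda}{\sqrt{r\lambda}}\Big\}.$$

The key intuition is to work modulo one. Dirichlet's theorem gives a multiplier $K\le C^m r/\rho_m(\lambda)$ that makes all $m$ scalars nearly integral. Then $\exp(2\pi\mathrm iK(W-B))$ behaves like a Fourier matrix, which is far from every matrix of small rank. If $K(W-B)$ were small, a Taylor polynomial would supply such a matrix. The logarithms appear because the scalars need only be integral to within about $(\log\lambda)/\lambda$.

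Appendix B proves Proposition 2, and Appendix C deduces the three theorems.

## 6 Conclusion

For a fixed number of scalars, we have determined the worst-case entrywise exchange rate between binary rank and precision. With a fixed number of scalars, the required rank is polynomial in $1/\varepsilon$. About $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ scalars reduce it to $r$ times a polylogarithm.

Three limitations remain. First, for growing $r$ the Frobenius bounds differ by a factor $\min\{\sqrt r,\sqrt\lambda/\log\lambda\}$, which we have not removed. Second, the lower bounds concern the control matrix of one block, and not a composed network or its task accuracy. Third, the constants are large, so the theorems give no numerical prediction at the ranks tested in [20].

## Appendix A: Proofs for the Construction

### A.1 Proof of Lemma 1

We may assume $s,t\in[0,1]$, since their signs can be absorbed into the ternary products. Expand $s=\sum_{i\ge1}s_i2^{-i}$ and $t=\sum_{l\ge1}t_l2^{-l}$ with digits in $\{0,1\}$. Then $st=\sum_{k\ge2}2^{-k}P_k$, where $P_k=\sum_{i+l=k}s_it_l$ consists of $k-1$ products.

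Put $\ell=\lceil\log_2L\rceil$, $k_0=1$, and $k_j=L+(j-1)(L-\ell)$ for $1\le j\le m$. Let $n=k_m\le mL$. Define

$$c_j=2^{-k_j},\qquad Z_j=\sum_{k_{j-1}<k\le k_j}2^{k_j-k}P_k ,$$

where integer coefficients are realized by repetition. The function $Z_1$ uses at most $2^L\sum_k(k-1)2^{-k}=2^L$ products. Each later $Z_j$ uses at most $n2^{L-\ell}\le m2^L$.

The remainder is

$$2^n\Big(st-\sum_jc_jZ_j\Big)=\sum_{i\le n}s_i\tau_i(t)+\sigma(s)\,t,$$

where $\tau_i(t)=\sum_{l>n-i}2^{n-i-l}t_l$ and $\sigma(s)=\sum_{i>n}2^{n-i}s_i$ lie in $[0,1]$.

Split $\{1,\dots,n\}$ into at most $2m$ blocks of length at most $b=\lceil L/2\rceil$. Let $\theta,\theta',\theta''$ be independent and uniform on $[0,1)$. For each block $I$, add to $Z_m$ the function

$$\Big\lfloor\theta+\sum_{i\in I}s_i\tau_i(t)\Big\rfloor=\sum_{w\in\{0,1\}^I}\ \sum_{p=1}^{|I|}\mathbf 1[(s_i)_{i\in I}=w]\ \mathbf 1\Big[\theta+\sum_{i\in I}w_i\tau_i(t)\ge p\Big].$$

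It uses at most $b2^b\le2^{2b-1}\le2^L$ products. Also add to $Z_m$ the product $\mathbf 1[\sigma(s)>\theta']\,\mathbf 1[t>\theta'']$.

Each addition estimates its part of the remainder without bias and with error at most one. The final error is therefore centred and at most $(2m+1)2^{-n}$, and $2^{-n}\le(2L)^{m-1}2^{-mL}$. The number of products is at most $(1+m(m-1)+2m)2^L+1\le(m+1)^22^L$. ∎

### A.2 Proof of Proposition 1

We use Kashin's theorem in the form given by the volume-ratio argument [13, Chapter 6]. There is an absolute $M$ such that, with probability greater than $1/2$, a uniformly random $2r$-dimensional subspace of $\mathbb R^{3r}$ satisfies $\sqrt{3r}\|z\|_2\le M\|z\|_1$ for all its vectors $z$. Hence there is an orthogonal splitting $\mathbb R^{3r}=H_0\oplus H_1\oplus H_2$ into $r$-dimensional spaces such that $H_0\oplus H_1$ and $H_0\oplus H_2$ both have this property.

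Identify $\mathbb R^r$ with $H_0$, and let $x,y\in H_0$ have norm at most one. The functional $z\mapsto\sqrt{3r}\langle x,z\rangle$ on $H_0\oplus H_2$ is bounded by $M\|z\|_1$. By Hahn–Banach, there is $a(x)\in[-1,1]^{3r}$ with $Ma(x)-\sqrt{3r}\,x\in H_1$. In the same way, there is $b(y)\in[-1,1]^{3r}$ with $Mb(y)-\sqrt{3r}\,y\in H_2$. Orthogonality gives

$$\langle x,y\rangle=\frac{M^2}{3r}\sum_{k=1}^{3r}a_k(x)\,b_k(y).$$

Let $L\ge1$ be the largest integer with $12(m+1)^22^L\le\lambda$. Apply independent copies of Lemma 1 to the $3r$ products, with $x$ and $y$ ranging over the rows of $X$ and $Y$. All copies share the same scalars.

A ternary function is the average of two sign functions. So a ternary product is one quarter of a sum of four sign products, and the total binary rank is at most $12r(m+1)^22^L\le R$. Finally, $2^L>\lambda/(24(m+1)^2)$ and $L\le\log_2\lambda$, which give

$$M^2(2m+1)(2L)^{m-1}2^{-mL}\le(Cm^2)^m\rho_m(\lambda).\qquad∎$$

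### A.3 Proof of Corollary 2

Choose the $B_n$ independently by Proposition 1, and put $M_n=\frac1N\sum_{k<n}(B_k-A_k)$. Each entry of $M_n$ is a partial sum of $3rN$ independent centred variables bounded by $\bar\rho/(3rN)$. By Hoeffding's maximal inequality and a union bound over the $h^2$ entries, some outcome satisfies

$$\max_n\|M_n\|_{\max}\le\eta:=2\bar\rho\sqrt{\log(2h)/(rN)} .$$

All norms below are maximum norms. Gronwall's inequality gives $\|x_n\|\le C_\Lambda$ and $\|x_{n+1}-x_n\|\le C_\Lambda/N$. Summation by parts gives

$$\frac1{Nh}\sum_{k<n}x_k(B_k-A_k)=\frac1h\Big[x_nM_n-\sum_{k<n}(x_{k+1}-x_k)M_{k+1}\Big],$$

and this has norm at most $C_\Lambda\eta$. Since $\|B_k\|\le1+\bar\rho$, we obtain

$$\|\tilde x_n-x_n\|\le C_\Lambda\eta+\frac{\Lambda+1+\bar\rho}{N}\sum_{k<n}\|\tilde x_k-x_k\|.$$

As $\bar\rho\le C_m$, a second application of Gronwall's inequality completes the proof. ∎

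## Appendix B: Proof of Proposition 2

Write $\chi(t)=\exp(2\pi\mathrm it)$. Products of kernels are pointwise. The norm $\|\cdot\|_{\rm op}$ is that of the integral operator $L^2(T)\to L^2(S)$, with uniform probability measures. We take $\lambda_0$ as large as needed.

Suppose $P(u,v)=\sum_kf_k(u)g_k(v)$ with $\sup\|f\|_2\cdot\sup\|g\|_2\le\gamma$. We then say that $P$ is *$\gamma$-bounded*. For any kernel $\Psi$, Cauchy–Schwarz gives

$$|\langle\phi,(P\Psi)\psi\rangle|\le\|\Psi\|_{\rm op}\sum_k\|f_k\phi\|_2\|g_k\psi\|_2\le\gamma\|\Psi\|_{\rm op}\|\phi\|_2\|\psi\|_2 .$$

Expanding the exponential yields

$$\|\chi(\pm P)\Psi\|_{\rm op}\le e^{2\pi\gamma}\|\Psi\|_{\rm op}. \tag{3}$$

**Step 1: the Fourier kernel has small norm.** We claim that

$$\|\chi(KW)\|_{\rm op}\le\lambda^{-r/8}\quad\text{for every real }K\ge R. \tag{4}$$

Put $\kappa=K/r\ge\lambda$ and $n=\lceil\kappa\rceil$. Write $\kappa u=i+\xi$ and $nv=l+\zeta$, where $i,l\in\{-n,\dots,n\}^r$ and $\|\xi\|_\infty,\|\zeta\|_\infty\le1/2$. Then

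$$KW(u,v)=\langle i,l\rangle/n+\langle i/n,\zeta\rangle+\langle\xi,v\rangle .$$

Each of the last two terms is $(r/2)$-bounded.

Every value of $i$ or $l$ has probability at most $\lambda^{r/4}\kappa^{-r}$. The matrix $[\chi(\langle i,l\rangle/n)]_{i,l}$ is an $r$-fold tensor power. Its factor is a submatrix of a $3\times3$ array of copies of the $n$-point Fourier matrix, so the factor has norm at most $3\sqrt n$. By (3),

$$\|\chi(KW)\|_{\rm op}\le e^{2\pi r}\lambda^{r/4}\kappa^{-r}(3\sqrt{2\kappa})^r\le C^r\lambda^{-r/4}.$$

This proves (4) for large $\lambda_0$.

**Step 2: the scalars can be made nearly integral.** Assume $|c_1|\ge1/(16R)$, and set $K_0=\lceil R|c_1|\rceil/|c_1|$. Then $R\le K_0\le17R$ and $K_0c_1\in\mathbb Z$.

Let $Q=\lceil32\pi\lambda/\log\lambda\rceil$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q\le Q^{m-1}$ such that $qK_0c_j$ is within $1/Q$ of an integer for all $j\ge2$. The number $K=qK_0$ satisfies

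$$R\le K\le17RQ^{m-1}\le C^m r/\rho_m(\lambda). \tag{5}$$

Moreover, $KB$ is an integer-valued kernel plus $P=\sum_j\theta_jZ_j$, where $|\theta_j|\le1/Q$. The kernel $P$ is $(R/Q)$-bounded, and $2\pi R/Q\le(r/16)\log\lambda$.

Put $E=K(W-B)$. Its rank is at most $D:=R+r\le2\lambda r$, and $\chi(E)=\chi(-P)\chi(KW)$. By (3) and (4),

$$\|\chi(E)\|_{\rm op}\le\lambda^{-r/16}. \tag{6}$$

**Step 3: the uniform error.** Suppose that $\|E\|_\infty\le r/(64\pi e)$. Let $k=\lfloor r/16\rfloor$, and let $\Phi=\sum_{p\le k}(2\pi\mathrm iE)^p/p!$. Then, almost everywhere,

$$|\chi(E)-\Phi|\le\Big(\frac{2\pi e|E|}{k+1}\Big)^{k+1}\le\frac12 .$$

A polynomial of degree $k$ in a kernel of rank $D$ has rank at most $\binom{D+k}{k}$. Since $(e(1+D/k))^k$ increases with $k$, we get

$$\operatorname{rank}\Phi\le\big(e(1+16D/r)\big)^{r/16}\le(90\lambda)^{r/16}.$$

This also holds when $k=0$. As $\|\Phi\|_2\le3/2$, the nuclear norm of $\Phi$ is at most $\frac32(90\lambda)^{r/32}$. Trace duality and (6) now give

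$$\tfrac12\le\big|\mathbb E[\chi(E)\overline\Phi]\big|\le\tfrac32(90/\lambda)^{r/32},$$

which is false for large $\lambda_0$. Hence $\|E\|_\infty>r/(64\pi e)$. Dividing by $K$ and using (5) proves the first claim.

**Step 4: the mean-square error.** Let $\Delta=\|E\|_2$. By (6),

$$1-2\pi\Delta\le|\mathbb E\chi(E)|\le\lambda^{-r/16}\le\tfrac12,$$

so $\Delta\ge1/(4\pi)$.

Next, the singular value decomposition gives $E=\langle f(u),g(v)\rangle$ with $\mathbb E\|f\|_2^2=\mathbb E\|g\|_2^2\le\sqrt D\,\Delta$. By Markov's inequality, there are sets $S',T'$ of probability at least $1/2$ on which $\|f\|_2^2$ and $\|g\|_2^2$, respectively, are at most $2\sqrt D\,\Delta$.

Let $\Omega$ be the indicator of $S'\times T'$. Then $\Omega E$ is $2\sqrt D\Delta$-bounded, and $\Omega=\chi(-\Omega E)\,\Omega\,\chi(E)$. Multiplication by $\Omega$ does not increase the operator norm. So (3) and (6) give

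$$\tfrac12\le\|\Omega\|_{\rm op}\le e^{4\pi\sqrt D\Delta}\lambda^{-r/16}.$$

Therefore $\Delta\ge C^{-1}\sqrt{r/\lambda}\,\log\lambda$. Dividing both bounds on $\Delta$ by $K$ proves the second claim. ∎

## Appendix C: Proofs of the Theorems

We use twice the standard fact that $J$ affine inequalities in $\mathbb R^p$ realize at most $(J+1)^p$ patterns of truth values.

### C.1 Proof of Theorem 1

For $\lambda\ge24(m+1)^2$, the upper bound is Proposition 1. For smaller $\lambda\ge2$, the choice $B=0$ has error at most one, which is at most $(Cm^2)^m\rho_m(\lambda)$.

For the lower bound, first let $\lambda\ge\lambda_0$, and put $\delta=C_1^{-m}\rho_m(\lambda)/32\le1/32$. Divide $[1/2,1]^r$ into $h=\lceil1/\delta\rceil^r$ equal cubes, and let $A\in\mathcal A_r$ be the matrix of values of $W$ at their centres. Its entries lie in $[1/4,1]$. Moving $u$ and $v$ from the centres to other points of their cubes changes $W$ by at most $\delta$.

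Suppose that $B\in\mathcal B_m(R)$ satisfies $\|A-B\|_{\max}\le\delta$. Its entries are at least $1/8$, so $\max_j|c_j|\ge1/(8R)$. Extend its sign vectors as constants on the cubes. This gives a binary kernel within $2\delta$ of $W$ on $S=T=[1/2,1]^r$. These sets have volume $2^{-r}\ge\lambda^{-r/4}$, which contradicts Proposition 2.

For $2\le\lambda<\lambda_0$, use $\mathrm{Err}_m(r,R)\ge\mathrm{Err}_m(r,\lambda_0r)\ge C^{-m}$ and $\rho_m(\lambda)\le1$. ∎

### C.2 Proof of Theorem 2

The upper bound follows from Theorem 1. By monotonicity in $R$, it suffices to prove the lower bound when $\lambda$ exceeds a constant depending on $m$.

Keep $A$ and $\delta$ from C.1. Suppose that a matrix $B$ of the form (2) satisfies $\|A-B\|_{\max}\le\delta$. Write

$$B(u,v)=\langle\alpha(u)\odot\beta(v),\,Z(u,v)\rangle,$$

where $\alpha(u),\beta(v)\in\mathbb R^m$, $\odot$ is the coordinatewise product, and $Z(u,v)\in\mathbb Z^m\cap[-R,R]^m$ lists the entries of the matrices $U_jV_j$. We will find a large submatrix on which the gains can be replaced by constants.

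A *test* is a pair $(z,\tau)$ with $0\ne z\in\mathbb Z^m\cap[-R,R]^m$ and $\tau\in\{\delta,2\delta,\dots,\lceil2/\delta\rceil\delta\}$. The number $J$ of tests satisfies

$$J\le3(2R+1)^m/\delta\le C_mr^m\lambda^{2m}.$$

The *type* of $c\in\mathbb R^m$ records which inequalities $\langle c,z\rangle\le\tau$ hold. There are at most $(J+1)^m$ types.

To each column $v$, attach the hyperplanes $\{a:\langle a\odot\beta(v),z\rangle=\tau\}$, one for each test. After an arbitrarily small perturbation of $\beta$, these are genuine hyperplanes and no two columns share one.

The cutting lemma [5] states that, for $n$ hyperplanes in $\mathbb R^m$ and $t\ge1$, the space can be covered by at most $C_mt^m$ possibly unbounded simplices, the interior of each meeting at most $n/t$ hyperplanes. Apply it with $t=2J$. Each interior then meets at most $h/2$ of our hyperplanes. Perturb $\alpha$ so that every $\alpha(u)$ lies in an interior. Both perturbations can be made small enough that $\|A-B\|_{\max}\le2\delta$.

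One interior contains $\alpha(u)$ for a set $S_0$ of at least $h/(C_mJ^m)$ rows. At least $h/2$ columns have no hyperplane meeting this interior. For each such column, the type of $\alpha(u)\odot\beta(v)$ is the same for all $u\in S_0$. Hence there is a set $T_0$ of at least $h/(2(J+1)^m)$ columns such that the type is constant on $S_0\times T_0$. Fix a vector $c$ of this type.

On $S_0\times T_0$, the value $B(u,v)$ lies in $(\delta,2]$. It therefore lies in $(\tau,\tau+\delta]$ for two consecutive thresholds. Because the types agree, $B'(u,v):=\langle c,Z(u,v)\rangle$ lies in the same interval. Thus $|A-B'|\le3\delta$ on $S_0\times T_0$. In particular $B'\ge1/8$, so $\max_j|c_j|\ge1/(8R)$.

Let $S$ and $T$ be the unions of the cubes indexed by $S_0$ and $T_0$. Then $B'$ extends to a binary kernel within $4\delta$ of $W$ on $S\times T$. Both sets have volume at least

$$2^{-r}C_m^{-1}r^{-m^2}\lambda^{-2m^2}\ge\lambda^{-r/4}.$$

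Here we used $2m^2\le r/8$, and $2^rC_mr^{m^2}\le\lambda^{r/8}$ for $\lambda$ large in terms of $m$. This contradicts Proposition 2. ∎

### C.3 Proof of Theorem 3

Let $u_i$ and $v_l$ be the rows of $X$ and $Y$, so that $A_{il}=W(u_i,v_l)$. We use two events.

*Spectrum.* By Hoeffding's inequality, with probability at least $1-4r^2e^{-h/(288r^2)}$, every entry of $X^\top X/h-I/3$ and of $Y^\top Y/h-I/3$ is at most $1/(12r)$ in absolute value. On this event, $A$ has $r$ nonzero singular values, all in $[h/(4r),h/(2r)]$. In particular,

$$\frac h{4\sqrt r}\le\|A\|_F\le\frac h{2\sqrt r}.$$

*Uniform convergence.* Put $D=R+r$. Let $\mathcal C$ consist of the sets

$$\{u\in[-1,1]^r:\ (u,f)^\top\Sigma\,(u,f)\le1\text{ for some }f\in\{\pm1\}^R\},\qquad\Sigma\in\mathbb R^{D\times D}.$$

The trace of such a set on $n$ points is determined by $n2^R$ affine inequalities in $\Sigma$. So there are at most $(n2^R+1)^{D^2}$ traces. Apply the Vapnik–Chervonenkis inequality [19] to each of the samples $(u_i)$ and $(v_l)$. Except with probability $8(2h2^R+1)^{D^2}e^{-h/128}$, every set in $\mathcal C$ has both of its empirical frequencies within $1/4$ of its probability.

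For $h\ge CR^3$, both events hold together with probability at least $1-e^{-R}$. Assume that they do.

For the upper bound, Proposition 1 gives a $B$ with $\|A-B\|_F\le h\bar\rho/\sqrt{3r}\le3\bar\rho\|A\|_F$. If $\lambda<24(m+1)^2$, take $B=0$ instead.

For the lower bound, let $B\in\mathcal B_m(R)$. We may assume $\|A-B\|_F\le\|A\|_F/2$, since otherwise the bound holds already. Each rank-one sign matrix has nuclear norm $h$, so

$$\frac{h^2}{32r}\le\frac{\|A\|_F^2}2\le\langle A,B\rangle\le\frac h{2r}\cdot hR\max_j|c_j| .$$

Hence $\max_j|c_j|\ge1/(16R)$.

Write $B_{il}=f_i^\top\Gamma g_l$, where $f_i,g_l\in\{\pm1\}^R$ and the diagonal matrix $\Gamma$ lists the scalars, padded with zeros. Take any $\delta>0$ with $\|A-B\|_F\le\delta h$. Define

$$S=\Big\{u:\ \min_{f\in\{\pm1\}^R}\frac1h\sum_l\big(W(u,v_l)-f^\top\Gamma g_l\big)^2\le4\delta^2\Big\}.$$

This set belongs to $\mathcal C$, and by Markov's inequality it contains at least three quarters of the $u_i$. So it has probability at least $1/2$. For $u\in S$, let $F(u)$ be the lexicographically first minimizer. Now define

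$$T=\Big\{v:\ \min_{g\in\{\pm1\}^R}\mathbb E_{u\in S}\big(W(u,v)-F(u)^\top\Gamma g\big)^2\le16\delta^2\Big\}.$$

This set also belongs to $\mathcal C$ and contains at least three quarters of the $v_l$. So it too has probability at least $1/2$. Choose minimizers $G(v)$ in the same way.

The binary kernel $F(u)^\top\Gamma G(v)$ has the same scalars as $B$, and its $L^2$ error on $S\times T$ is at most $4\delta$. Both sets have volume at least $2^{r-1}\ge1$. Proposition 2 therefore gives

$$\frac{4\|A-B\|_F}{h}\ge C_1^{-m}\rho_m(\lambda)\max\Big\{\frac1r,\frac{\log\lambda}{\sqrt{r\lambda}}\Big\}.$$

Dividing by $\|A\|_F/h\le1/(2\sqrt r)$ completes the proof. ∎
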